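\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\veps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Least squares with eigenvalues of different speeds]
{On the moments in the almost sure central limit theorem and the rate of least squares when eigenvalues grow at different speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M_n$ be a vector martingale transform with information matrix $S_n$, and let $V_n=M_n^TS_n^{-1}M_n$. Bercu, C\'enac and Fayolle conjectured that the moments of $V_n$ in the almost sure central limit theorem stay bounded without any condition on $S_n$. We introduce an index $\Delta_n$ which measures how much one eigenvalue of $S_n$ can grow while another fails to double. Under their noise assumption, the moment of order $m$ is $O(\Delta_n^m)$, and this order is attained. The conjecture is therefore false in general, but true when each eigenvalue is of the order of a positive power of $n$, whatever the eigenvectors do. Under a Lyapunov-type condition, we obtain in that case an exact law of the iterated logarithm, in place of the logarithmic bound of Lai and Wei. For Gaussian noise, a one-sided version of the index gives the exact worst-case growth of $V_n$ for every prescribed family of diverging eigenvalues with square summable relative increments. The upper bounds apply to least squares for ARX processes under any feedback.
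\end{abstract}

\maketitle

\section{INTRODUCTION}

Since the self-tuning regulator of \AA str\"om and Wittenmark \cite{AW}, much of the theory of identification under feedback has rested on one quantity, the normalized least squares error
$$V_n=(\widehat\theta_n-\theta)^TS_n(\widehat\theta_n-\theta),$$
where $S_n$ is the information matrix. Lai and Wei \cite{LW} proved that $V_n=O(\log d_n)$ almost surely, with $d_n=\det S_n$, however the regressors depend on the past. An example in \cite{LW}, which goes back to Lai and Robbins \cite{LR}, shows that this order can be reached. Finite-sample lower bounds of the same kind are given in \cite{KDLMW, Lat}. In dimension one, on the other hand, the usual order is $\log\log d_n$.

To our knowledge, the general results that recover the scalar behavior all require $S_n$ to be well conditioned, possibly after a suitable normalization. Wei \cite{Wei} obtained the logarithm law for prediction errors when this holds after a fixed change of basis and a diagonal rescaling. The law of the iterated logarithm of de la Pe\~na, Klass and Lai \cite{PKL} restricts the condition number $\kappa_n$ of $S_n$. Whitehouse, Wu and Ramdas \cite{WWR} proved bounds of order $\log\log d_n+\log\kappa_n$. If two eigenvalues grow like $n$ and $\sqrt n$ along unknown random directions, this is still $\log n$. Finer results are available for particular closed loops whose directions can be identified, see Guo \cite{Guo} and Liu \cite{Liu}.

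The almost sure central limit theorem (ASCLT) meets the same obstacle. Chaabane and Maaouia \cite{CM} proved it for vector martingales with a deterministic normalization. The convergence of its moments is due to Bercu \cite{B} in dimension one, and to Bercu, C\'enac and Fayolle \cite{BCF} when a scalar multiple of $S_n$ converges to an invertible matrix. Bercu and V\'azquez \cite{BV} applied these results to ARX processes in adaptive tracking, where controllability ensures such a convergence. All eigenvalues then have the same speed. It was conjectured in \cite[Conjecture 2.3]{BCF} that the moments remain bounded when this hypothesis is dropped.

We settle this conjecture and determine what the eigenvalues alone say about $V_n$. A large condition number is harmless by itself. The error can exceed the iterated logarithm only if a large eigenvalue grows a great deal while a smaller one stands still. Our main tool is a resolvent inequality which compares the ridge statistics $M_n^T(S_n+\mu I)^{-1}M_n$ when $\mu$ is placed at successive eigenvalues. It involves no eigenvectors. The other ingredients are classical: the quadratic identity of \cite{LW}, the method of mixtures \cite{PKL, APS}, an inequality of Delyon \cite{Del} and, for the lower bounds, the feedback mechanism of the example in \cite{LR, LW}.

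Section \ref{S2} introduces the model and two spectral indices. Section \ref{S3} states the results, Section \ref{S4} illustrates them, and Section \ref{S5} concludes. Appendix A collects the matrix and martingale lemmas, and Appendix B contains the proofs.

\section{ARX processes and stochastic regression}\label{S2}

Let $(\veps_n)$ be a martingale difference sequence for a filtration $(\cF_n)$. We always assume that, for some $\sigma^2>0$ and $a>2$,
\begin{equation}\label{H}
\dE[\veps_{n+1}^2|\cF_n]=\sigma^2,\qquad \sup_{n\ge0}\dE\bigl[|\veps_{n+1}|^a\big|\cF_n\bigr]<\infty\qquad\text{a.s.}
\end{equation}
A \emph{design} is any adapted sequence $(\Phi_n)$ in $\dR^d$. Given an $\cF_0$-measurable vector $M_0$, put
$$M_n=M_0+\sum_{k=0}^{n-1}\Phi_k\veps_{k+1},\qquad S_n=I+\sum_{k=0}^{n-1}\Phi_k\Phi_k^T,\qquad V_n=M_n^TS_n^{-1}M_n.$$
Our $S_n$ is the matrix called $S_{n-1}$ in \cite{BV}, so that $S_{n+1}$ is $\cF_n$-measurable. Let $\lambda_1(n)\ge\dots\ge\lambda_d(n)$ be the eigenvalues of $S_n$, let $d_n=\det S_n$, and set
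$$f_n=\Phi_n^TS_{n+1}^{-1}\Phi_n=1-\frac{d_n}{d_{n+1}},\qquad \pi_n=\Phi_n^TS_n^{-1}M_n,\qquad P_n=\sum_{k<n}\pi_k^2.$$

The main example is the ARX$(p,q)$ process with output $X_n$ and adapted input $U_n$,
\begin{equation}\label{ARX}
X_{n+1}=\theta^T\Phi_n+U_n+\veps_{n+1},
\end{equation}
where $\Phi_n=(X_n,\dots,X_{n-p+1},U_{n-1},\dots,U_{n-q})^T$ and $d=p+q$. The recursive least squares estimator satisfies $\widehat\theta_n-\theta=S_n^{-1}M_n$ with $M_0=\widehat\theta_0-\theta$. Under the tracking control $U_n=x_{n+1}-\widehat\theta_n^{\,T}\Phi_n$, where $(x_n)$ is a predictable reference trajectory, $P_n$ is the regret $\sum_{k=1}^n(X_k-x_k-\veps_k)^2$.

For an integer $m\ge1$, let
$$A_n(m)=\sum_{k<n}f_kV_k^m,\qquad B_n(m)=\sum_{k<n}\Bigl(V_k^m-(M_k^TS_{k+1}^{-1}M_k)^m\Bigr).$$
The ratio $A_n(m)/\log d_n$ is the $m$-th moment of $V_k$ in the ASCLT. The conjecture of \cite{BCF} is that, if \eqref{H} holds with $a>2m$, then for every design
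\begin{equation}\label{CONJ}
A_n(m)=O(\log d_n)\quad\text{and}\quad B_n(m)=O(\log d_n)\qquad\text{a.s.}
\end{equation}

The largest growth of $\lambda_i$ over a period in which $\lambda_j$ at most doubles is measured by
$$\Delta_n(i,j)=\max\Bigl\{\log\frac{\lambda_i(l)}{\lambda_i(k)}\ :\ 0\le k\le l\le n,\ \ \lambda_j(l)\le2\lambda_j(k)\Bigr\}.$$
Our two indices are
\begin{equation}\label{IND}
\Delta_n=1+\max_{i,j}\Delta_n(i,j),\qquad \Delta_n^+=1+\max_{i\le j}\Delta_n(i,j).
\end{equation}
Both can be computed from the data. We have $\Delta_n^+\le\Delta_n\le1+\log d_n$ and $\Delta_n\le2+\max_{k\le n}\log\kappa_k$, where $\kappa_k=\lambda_1(k)/\lambda_d(k)$. We write $u_n\asymp v_n$ when $u_n=O(v_n)$ and $v_n=O(u_n)$, with possibly random constants. If $\lambda_i(n)\asymp n^{\alpha_i}$ with all $\alpha_i>0$, then $\Delta_n$ is bounded.

Some results need a condition of Lyapunov type. We fix $r$ with $1<r\le\min(2,a/2)$ and define
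$$\Omega_r=\Bigl\{d_n\to\infty,\ \ \sum_{n}f_n^r<\infty\Bigr\}.$$
As $\sum_{k<n}f_k\le\log d_n$, the series converges if $d_n$ grows at most polynomially and $f_n=O(n^{-\gamma})$ for some $\gamma>0$. Finally, the \emph{Gaussian case} means that $M_0=0$ and that $\veps_{n+1}$ is standard normal and independent of $\cF_n$.

\section{MAIN RESULTS}\label{S3}

We begin with the moments in the ASCLT. The noise assumption is that of the conjecture, and nothing is assumed about $f_n$.

\begin{thm}\label{T1}
Assume that \eqref{H} holds with $a>2m$. For every design, almost surely on $\{d_n\to\infty\}$,
$$A_n(m)=O\bigl(\Delta_n^m\log d_n\bigr),\qquad B_n(m)=O\bigl(\Delta_n^{m-1}\log d_n\bigr).$$
In particular, \eqref{CONJ} holds there whenever $\Delta_n$ is bounded.
\end{thm}

Both orders are attained, however slowly $\Delta_n$ diverges.

\begin{thm}\label{T2}
Let $h:[0,\infty)\to[2,\infty)$ be concave, nondecreasing and unbounded. In the Gaussian case, there is a bounded design in $\dR^2$ with $f_n\asymp1/n$ and $\Delta_n\asymp h(\log n)$ such that, for all $m\ge1$,
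$$\limsup_{n\to\infty}\frac{A_n(m)}{\Delta_n^m\log d_n}>0,\qquad \limsup_{n\to\infty}\frac{B_n(m)}{\Delta_n^{m-1}\log d_n}>0\qquad\text{a.s.}$$
Hence the first bound in \eqref{CONJ} is false for every $m\ge1$, and the second for every $m\ge2$.
\end{thm}

\begin{rem}\label{R1}
When $\Delta_n$ is bounded, boundedness of the moments cannot be improved to convergence to the Gaussian moments. The end of the proof of Theorem \ref{T2} gives a counterexample with $\lambda_1(n)\asymp n$ and $\lambda_2(n)\asymp n^\gamma$ for a small $\gamma>0$.
\end{rem}

We turn to the size of $V_n$ itself, which is governed by the one-sided index.

\begin{thm}\label{T3}
For every design, the following statements hold almost surely on $\Omega_r$. We have
\begin{equation}\label{RATE}
V_n=O\bigl(\Delta_n^++\log\log d_n\bigr).
\end{equation}
If $\Delta_n^+=o(\log d_n)$, then the logarithm law holds:
\begin{equation}\label{LOG}
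\lim_{n\to\infty}\frac{P_n}{\log d_n}=\sigma^2.
\end{equation}
If $\Delta_n=o(\log\log d_n)$, then
\begin{equation}\label{LIL}
\limsup_{n\to\infty}\frac{V_n}{2\log\log d_n}=\sigma^2.
\end{equation}
\end{thm}

The bound \eqref{RATE} is optimal for each prescribed evolution of the spectrum. A \emph{profile} is a family $\Lambda$ of deterministic nondecreasing sequences $\Lambda_1(n)\ge\dots\ge\Lambda_d(n)$ such that, for each $i$,
$$\Lambda_i(0)=1,\qquad \Lambda_i(n)\to\infty,\qquad \sum_n\Bigl(\log\frac{\Lambda_i(n+1)}{\Lambda_i(n)}\Bigr)^2<\infty.$$
A design \emph{has profile} $\Lambda$ if, almost surely, $\sum f_n^2<\infty$ and $\lambda_i(n)\asymp\Lambda_i(n)$ for all $i$. Define $\Delta_n^+(\Lambda)$ by \eqref{IND}, with $\Lambda_i$ in place of $\lambda_i$.

\begin{thm}\label{T4}
Consider the Gaussian case. Let $\Lambda$ be a profile and let $(\rho_n)$ be a positive nondecreasing deterministic sequence. Then $V_n=O(\rho_n)$ a.s.\ for every design with profile $\Lambda$ if and only if
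$$\Delta_n^+(\Lambda)+\log\log\Lambda_1(n)=O(\rho_n).$$
The same equivalence holds with $o$ in place of $O$. Moreover, \eqref{LOG} holds a.s.\ for every design with profile $\Lambda$ if and only if $\Delta_n^+(\Lambda)=o(\log\Lambda_1(n))$.
\end{thm}

The logarithm law can thus fail when the smallest eigenvalue is a power of $\log n$. If it is the only slow eigenvalue, the largest possible failure is explicit.

\begin{thm}\label{T5}
Let $d\ge2$ and $\beta>0$. Almost surely on the part of $\Omega_r$ where $\lambda_i(n)\asymp n^{\alpha_i}$ with $\alpha_i>0$ for all $i<d$, and where $\lambda_d(n)/(\log n)^\beta$ has a finite positive limit,
$$\limsup_{n\to\infty}\frac{V_n}{\sigma^2\log d_n}\le\frac{4\beta}{(1+\beta)^2},\qquad \liminf_{n\to\infty}\frac{P_n}{\sigma^2\log d_n}\ge\Bigl(\frac{1-\beta}{1+\beta}\Bigr)^2.$$
For every $\beta>0$ and every noise satisfying \eqref{H}, there is such a design in $\dR^2$ for which both ratios converge a.s.\ to these constants.
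\end{thm}

For ARX processes we obtain the following. Neither controllability nor the convergence of a normalized version of $S_n$ is required.

\begin{cor}\label{C1}
Consider \eqref{ARX} under any adapted control, and assume \eqref{H} with $a>2m$. Almost surely on the event where $\lambda_i(n)\asymp n^{\alpha_i}$ for some $\alpha_1\ge\dots\ge\alpha_d>0$, the bounds \eqref{CONJ} hold and
\begin{equation}\label{GN}
\sum_{k=1}^nk^{m\alpha_d-1}\|\widehat\theta_k-\theta\|^{2m}=O(\log n).
\end{equation}
If in addition $\sum f_n^r<\infty$, then $P_n\sim\sigma^2(\alpha_1+\dots+\alpha_d)\log n$ and
$$\limsup_{n\to\infty}\frac{(\widehat\theta_n-\theta)^TS_n(\widehat\theta_n-\theta)}{2\log\log n}=\sigma^2.$$
\end{cor}

\begin{rem}
When all $\alpha_i$ equal one, \eqref{GN} is the bound on cumulative estimation errors in \cite{BV}. The last assertion gives $\|\widehat\theta_n-\theta\|^2=O(n^{-\alpha_d}\log\log n)$, where \cite{LW} gives $O(n^{-\alpha_d}\log n)$.
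\end{rem}

\section{Examples}\label{S4}

Take first $d=2$ and $\lambda_1(n)\asymp n$. Table 1 follows from Theorem \ref{T4}, with $0<\gamma<1$ and $\beta>0$. In every row, the bounds of \cite{LW, WWR} are of order $\log n$.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
order of $\lambda_2(n)$ & order of $\Delta_n^+$ & worst order of $V_n$ & \eqref{LOG} guaranteed\\ \hline
$n^\gamma$ & $1$ & $\log\log n$ & yes\\ \hline
$n^{1/\log\log n}$ & $\log\log n$ & $\log\log n$ & yes\\ \hline
$\exp((\log n)^\gamma)$ & $(\log n)^{1-\gamma}$ & $(\log n)^{1-\gamma}$ & yes\\ \hline
$(\log n)^\beta$ & $\log n$ & $\log n$ & no\\ \hline
\end{tabular}

\medskip
Table 1. Worst case over the designs with a given profile.
\end{center}

In dimension three, the extreme eigenvalues no longer decide the matter. Let $\Lambda_1(n)=n+1$ and $\Lambda_3(n)=\sqrt{n+1}$. If $\Lambda_2=\Lambda_1$, every design with this profile satisfies \eqref{LOG} and \eqref{LIL}. If $\Lambda_2$ is constant on infinitely many intervals $[k,k^2]$, some design has $\limsup V_n/\log n>0$.

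For an ARX$(p,1)$ process with $\sum_{k\le n}(X_k^2+U_k^2)=O(n)$, the spectral hypothesis of Corollary \ref{C1} concerns only the smallest eigenvalue. Indeed, let $\Gamma$ be a limit point of the upper left $p\times p$ block of $S_n/n$, and let $z_i$ be the first nonzero coordinate of $z\in\dR^p$. Then $z_1X_k+\dots+z_pX_{k-p+1}$ is the sum of $z_i\veps_{k-i+1}$ and an $\cF_{k-i}$-measurable term. The strong law for martingales, applied to finitely many cross terms, gives $z^T\Gamma z\ge\sigma^2z_i^2$. So every limit point is positive definite, and $\lambda_1(n),\dots,\lambda_p(n)\asymp n$ by interlacing.

\section{Conclusion}\label{S5}

The conjecture of \cite{BCF} fails as stated, but it holds when the eigenvalues grow at different polynomial speeds. Under a Lyapunov-type condition, so do the logarithm law and the law of the iterated logarithm. For Gaussian noise and a given profile, $\Delta_n^++\log\log d_n$ is the exact worst-case order of the normalized least squares error. Our lower bounds use general regression designs. We do not claim that they are reached by ARX regressors, and a particular closed loop may do better than the worst case, as the regulator of \cite{Liu} does.

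\section*{Appendix A\\ Matrix and martingale lemmas}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}

Inequalities between symmetric matrices refer to the Loewner order, and $\|x\|_\Sigma^2=x^T\Sigma x$. Put $F_n=\sum_{k<n}f_k$. Then $f_k<1$ and $F_l-F_k\le\log(d_l/d_k)$ for $k\le l$. For a positive definite matrix $\Sigma$, let
$$R_j(\Sigma)=(\Sigma+\lambda_j(\Sigma)I)^{-1}\quad(1\le j\le d),\qquad R_0(\Sigma)=0.$$
Note that $R_j(\Sigma)\le\Sigma^{-1}\le2R_d(\Sigma)$.

\begin{lem}\label{L1}
Let $K\ge1$. If $\mu\ge K\lambda_j(\Sigma)$, then
\begin{equation}\label{RES}
(\Sigma+\mu I)^{-1}\le2R_{j-1}(\Sigma)+\frac2KR_j(\Sigma).
\end{equation}
If $0<\Sigma_0\le\dots\le\Sigma_d$ and $\lambda_j(\Sigma_j)\ge K\lambda_j(\Sigma_{j-1})$ for $1\le j\le d$, then $\Sigma_d\ge2^{-d-2}K\Sigma_0$.
\end{lem}

\begin{proof}
The matrices in \eqref{RES} are diagonal in an eigenbasis of $\Sigma$. For $i<j$, we have $1/(\lambda_i+\mu)\le2/(\lambda_i+\lambda_{j-1})$. For $i\ge j$, we have $1/(\lambda_i+\mu)\le1/(K\lambda_j)\le2/(K(\lambda_i+\lambda_j))$. This proves \eqref{RES}. It follows that
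$$R_j(\Sigma_j)\le(\Sigma_{j-1}+\lambda_j(\Sigma_j)I)^{-1}\le2R_{j-1}(\Sigma_{j-1})+\frac2K\Sigma_0^{-1}.$$
By induction, $\Sigma_d^{-1}\le2R_d(\Sigma_d)\le2^{d+2}K^{-1}\Sigma_0^{-1}$.
\end{proof}

\begin{lem}\label{L2}
Let $k\le l\le n$, let $\nu\ge1$ be an integer, and put $\omega=\sup_t\log(d_{t+1}/d_t)$.
\begin{enumerate}
\item[(i)] If $F_l-F_k\ge\nu d^2\Delta_n$, then $S_l\ge2^{\nu-d-2}S_k$.
\item[(ii)] If $\lambda_j(l)\le2^\nu\lambda_j(k)$, then $\log(\lambda_i(l)/\lambda_i(k))\le\nu(\Delta_n(i,j)+\omega)$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $F$ increases by more than $d(\Delta_n-1)$ on a subinterval of $[0,n]$. Some $\log\lambda_i$ then increases by more than $\Delta_n-1$, so every eigenvalue more than doubles. Since the steps of $F$ are less than one, the interval in (i) contains $\nu d$ consecutive subintervals of this kind. Group them $\nu$ at a time and apply Lemma \ref{L1} with $K=2^\nu$.

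For (ii), split $[k,l]$ according to whether $\lambda_j/\lambda_j(k)$ lies in $[1,2]$, $(2,4]$, and so on. There are at most $\nu$ pieces. On each piece, $\log\lambda_i$ increases by at most $\Delta_n(i,j)$, and between two pieces by at most $\omega$.
\end{proof}

The proof of (ii) also applies to a profile. Consequently $\Delta_n^+\asymp\Delta_n^+(\Lambda)$ for a design with profile $\Lambda$, and likewise for $\Delta_n$.

We may replace $\Phi_n$ by zero from the first time at which $\dE[|\veps_{n+1}|^a|\cF_n]$ exceeds a constant, and then let the constant tend to infinity. So, in proving the upper bounds, we assume that this conditional moment is bounded by a constant wherever $\Phi_n\ne0$.

We use two standard facts. First, let $(\eta_k)$ be martingale differences with bounded conditional moments of order $s\in(1,2]$, let $(u_k)$ be adapted, and let $c>1/s$. Chow's convergence theorem \cite{HH} and Kronecker's lemma give
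\begin{equation}\label{CHOW}
\sum_{k<n}u_k\eta_{k+1}=O\Bigl(\bigl(1+\sum_{k<n}|u_k|^s\bigr)^c\Bigr)\qquad\text{a.s.}
\end{equation}
Second, the Sherman--Morrison formula gives the identity of \cite{LW},
\begin{equation}\label{RIC}
V_{k+1}=V_k-(1-f_k)\pi_k^2+2(1-f_k)\pi_k\veps_{k+1}+f_k\veps_{k+1}^2,
\end{equation}
in which $V_k-(1-f_k)\pi_k^2=M_k^TS_{k+1}^{-1}M_k$. On $\Omega_r$ we have $f_n\to0$ and $F_n\sim\log d_n$. Summing \eqref{RIC} and using \eqref{CHOW}, we recover the relation of \cite{Wei},
\begin{equation}\label{SUM}
V_n+P_n\sim\sigma^2\log d_n\qquad\text{a.s. on }\Omega_r.
\end{equation}

\begin{lem}\label{L3}
There are constants $C,\eta>0$ with the following property. Let $\tau$ be a stopping time, let $D\ge1$, and let $\xi$ be the supremum of $\|M_n-M_\tau\|_{S_n^{-1}}$ over the $n\ge\tau$ with $F_n-F_\tau\le2D$, where $\xi=0$ if $\tau=\infty$. Then, for all $y>0$,
$$\dP\bigl(\xi^2>(2\sigma^2+y)D\,\big|\,\cF_\tau\bigr)\le CD^{-\eta}y^{-a/2}.$$
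\end{lem}

\begin{proof}
Apply \eqref{RIC} to $M_n-M_\tau$. With $\gamma_k=\Phi_k^TS_{k+1}^{-1}(M_k-M_\tau)$ and sums over $\tau\le k<n$,
$$\|M_n-M_\tau\|^2_{S_n^{-1}}\le2\sigma^2D+\sum f_k(\veps_{k+1}^2-\sigma^2)+\sum(2\gamma_k\veps_{k+1}-\gamma_k^2).$$
Since $F$ is predictable, we can stop the first sum before $\sum f_k$ exceeds $2D$. By the inequalities of Burkholder and Rosenthal \cite{HH}, its supremum has a conditional moment of order $a/2$ at most $C(D^{a/4}+D)$.

Suppose that the second sum exceeds $x>0$. Choose the integer $u\ge0$ with $2^ux\le x+\sum\gamma_k^2<2^{u+1}x$. Then $2\sum\gamma_k\veps_{k+1}>2^ux$, while $\sum\gamma_k^2\le2^{u+1}x$. By Rosenthal's maximal inequality of order $a$, this occurs for some $n$ with probability at most $C(2^ux)^{-a/2}$. Sum over $u$ and take $x=yD/2$. The lemma follows with $\eta=\min(a/4,a/2-1)$.
\end{proof}

\begin{lem}\label{L4}
There is a nonincreasing random sequence $(\delta_k)$, a.s.\ finite on $\Omega_r$ and tending to zero a.s.\ on $\Omega_r\cap\{\lambda_d(n)\to\infty\}$, with the following property. Let $(\tau_u)_{u\ge0}$ be stopping times, let $\mu_u\ge0$ be constants and let $\epsilon>0$. Almost surely on $\Omega_r$, there is a finite $C$ such that, for all $u$ and all $n\ge\tau_u$,
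\begin{multline*}
\|M_n-M_{\tau_u}\|^2_{(S_n+\mu_uI)^{-1}}\\
\le\sigma^2(1+\delta_{\tau_u})\Bigl(\log\frac{\det(S_n+\mu_uI)}{\det(S_{\tau_u}+\mu_uI)}+(2+\epsilon)\log(u+1)+C\Bigr).
\end{multline*}
\end{lem}

\begin{proof}
Let $Q_n=\sum_{k<n}\Phi_k\Phi_k^T(\veps_{k+1}^2-\sigma^2)$. For $n\ge N$, let $\chi_{N,n}$ be the Frobenius norm of $S_n^{-1/2}(Q_n-Q_N)S_n^{-1/2}$. Replacing $S_n$ by $S_{n+1}$ does not increase this norm, and the new term has norm $f_n|\veps_{n+1}^2-\sigma^2|$. In a Euclidean space,
$$\|x+y\|^r\le\|x\|^r+r\|x\|^{r-2}\langle x,y\rangle+C\|y\|^r.$$
Hence $\dE[\chi_{N,n+1}^r|\cF_n]\le\chi_{N,n}^r+Cf_n^r$. By optional stopping,
$$\dP\Bigl(\sup_n\chi_{N,n}>x,\ \sum_{k\ge N}f_k^r\le y\Bigr)\le Cyx^{-r}.$$
Taking $N=0$ and $x\to\infty$ shows that $\delta_k=\sigma^{-2}\sup_{n\ge k}\chi_{0,n}$ is finite on $\Omega_r$. If $\lambda_d(n)\to\infty$, then $\limsup_n\chi_{0,n}\le\sup_n\chi_{N,n}$ for every $N$. Letting $N\to\infty$ and then $y\to0$ gives $\delta_k\to0$.

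Now fix $u$ and write $\tau=\tau_u$, $\mu=\mu_u$ and
$$G_n=\sigma^2(S_n+\mu I)+\tfrac13(Q_n-Q_\tau),\qquad n\ge\tau.$$
The increments of $G_n$ are $\Phi_n\Phi_n^T(\veps_{n+1}^2+2\sigma^2)/3$. The inequality $e^{x-x^2/6}\le1+x+x^2/3$, valid for all real $x$ \cite{Del}, shows that
$$\exp\bigl(z^T(M_n-M_\tau)-\tfrac12z^T(G_n-G_\tau)z\bigr)$$
is a supermartingale for each $z\in\dR^d$. Integrate it over $z$ with respect to $\mathcal N(0,G_\tau^{-1})$ and apply the maximal inequality. Outside an event of probability $e^{-x}$,
$$\|M_n-M_\tau\|^2_{G_n^{-1}}\le\log(\det G_n/\det G_\tau)+2x\qquad\text{for all }n\ge\tau.$$
Moreover, $G_n\le\sigma^2(1+\delta_\tau)(S_n+\mu I)$. It remains to take $x=(1+\epsilon/2)\log(u+1)+y$, sum the probabilities over $u$, and let $y\to\infty$.
\end{proof}

We also need the classical recursions for a partitioned regression, see for instance \cite[Lemma 4.1]{Liu}. Write $\Phi_n=(\Phi_n',y_n)$ with $y_n\in\dR$, and mark with a prime the quantities built from $\Phi_n'$. Define $b_n$ and $w_n$ by
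\begin{equation}\label{LDL}
S_n=\begin{pmatrix}I&0\\ b_n^T&1\end{pmatrix}\begin{pmatrix}S_n'&0\\0&w_n\end{pmatrix}\begin{pmatrix}I&b_n\\0&1\end{pmatrix}.
\end{equation}
Put $v_n=y_n-b_n^T\Phi_n'$ and $N_n=(-b_n^T,1)M_n$. A direct computation gives
\begin{gather}
V_n=V_n'+N_n^2/w_n,\qquad \pi_n=\pi_n'+v_nN_n/w_n,\label{P1}\\
b_{n+1}-b_n=(S_{n+1}')^{-1}\Phi_n'v_n,\qquad w_{n+1}-w_n=(1-f_n')v_n^2,\label{P2}\\
N_{n+1}-N_n=(1-f_n')v_n(\veps_{n+1}-\pi_n').\label{P3}
\end{gather}
A design may be specified by choosing $\Phi_n'$ and $v_n$.

\begin{lem}\label{L5}
Consider the Gaussian case. Let $(s_n)$ and $(w_n)$ be deterministic and nondecreasing with $s_0=w_0=1$. Put $g_n=1-s_n/s_{n+1}$ and $e_n=w_{n+1}-w_n$. With $Z_n=M_n'/\sqrt{s_n}$ and $\mathrm{sgn}(0)=1$, define a design in $\dR^2$ by
$$\Phi_n'=\sqrt{s_{n+1}-s_n},\qquad v_n=-\mathrm{sgn}(Z_n)\sqrt{e_n/(1-g_n)}.$$
Then \eqref{LDL} holds with $S_n'=s_n$ and the given $w_n$, and $|b_{n+1}-b_n|=\sqrt{g_ne_n/s_n}$. Moreover,
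$$\dE[N_n]\ge\frac12\sum_{k<n,\ s_k\ge2}\sqrt{g_ke_k},\qquad \mathrm{Var}(N_n)\le9w_n.$$
\end{lem}

\begin{proof}
Here $f_n'=g_n$ and $\pi_n'=Z_n\sqrt{g_n/(1-g_n)}$. The first assertions follow from \eqref{P2}, and \eqref{P3} gives
$$N_n=\sum_{k<n}\sqrt{g_ke_k}\,|Z_k|+\sum_{k<n}(1-g_k)v_k\veps_{k+1}.$$
The variable $Z_k$ is centered Gaussian with variance $1-1/s_k$, so $\dE|Z_k|\ge1/2$ when $s_k\ge2$. The second sum is centered, with variance at most $w_n$.

For $k\le l$, the variable $Z_l-\sqrt{s_k/s_l}\,Z_k$ is independent of $Z_k$. Hence $|\mathrm{Cov}(|Z_k|,|Z_l|)|\le\sqrt{s_k/s_l}$. The inequalities
$$g_ls_l^{-1/2}\le2\bigl(s_l^{-1/2}-s_{l+1}^{-1/2}\bigr),\qquad g_ls_l^{1/2}\le2\bigl(s_{l+1}^{1/2}-s_l^{1/2}\bigr)$$
give $\sum_lg_l\sqrt{s_{k\wedge l}/s_{k\vee l}}\le4$ for every $k$. Since $2\sqrt{g_ke_kg_le_l}\le e_kg_l+e_lg_k$, the first sum has variance at most $4w_n$. The triangle inequality in $L^2$ completes the proof.
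\end{proof}

\section*{Appendix B\\ Proofs of the main results}
\setcounter{section}{2}\setcounter{equation}{0}

\begin{proof}[Proof of Theorem \ref{T1}]
For each $D\in\{1,2,4,\dots\}$, define $\tau_u=\inf\{n:F_n\ge uD\}$. Let $\xi_u$ be the supremum of $\|M_n-M_{\tau_u}\|_{S_n^{-1}}$ over $\tau_u\le n\le\tau_{u+1}$, and put $\zeta_u=(\xi_u^2/D-2\sigma^2)_+^m$. Choose $s\in(1,2]$ with $ms<a/2$. The variable $\zeta_u$ is $\cF_{\tau_{u+1}}$-measurable, and Lemma \ref{L3} gives
$$\dE[\zeta_u^s|\cF_{\tau_u}]\le CD^{-\eta'}$$
for some $\eta'>0$. By Burkholder's inequality, the maximum of the first $2^t$ conditionally centered partial sums of $(\zeta_u)$ has a moment of order $s$ at most $C2^tD^{-\eta'}$. As $\sum_t2^{t(1-s)}<\infty$, we obtain
$$\dE\Bigl[\sup_{L\ge0}\Bigl(\frac1{L+1}\sum_{u\le L}\zeta_u\Bigr)^s\Bigr]\le CD^{-\eta'}.$$
This is summable over the values of $D$. So there is an a.s.\ finite $C$ such that, for all $D$ and $L$ simultaneously,
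\begin{equation}\label{XI}
\sum_{u\le L}\xi_u^{2m}\le C(L+1)D^m.
\end{equation}

Given $n$, choose $D$ with $c\Delta_n\le D<2c\Delta_n$, where $c=(d+4)d^2+1$. Let $L$ be the last index with $\tau_L\le n$, so that $LD\le F_n$. For $u<L$, we have $F_{\tau_{u+1}}-F_{\tau_u}\ge D-1$, and Lemma \ref{L2}(i) gives $S_{\tau_{u+1}}\ge4S_{\tau_u}$. Therefore
$$\sqrt{V_{\tau_{u+1}}}\le\tfrac12\sqrt{V_{\tau_u}}+\xi_u.$$
Also $\sqrt{V_k}\le\sqrt{V_{\tau_u}}+\xi_u$ for $\tau_u\le k\le\tau_{u+1}$. Minkowski's inequality and \eqref{XI} now yield
\begin{equation}\label{BLOCK}
\sum_{u\le L}\ \max_{\tau_u\le k\le\tau_{u+1}\wedge n}V_k^m\le C(L+1)D^m.
\end{equation}
The weights $f_k$ with $k<n$ add up to at most $\min(2D,F_n)$ in each block, and $(L+1)\min(2D,F_n)\le3F_n$. Hence $A_n(m)=O(\Delta_n^mF_n)$, which proves the first bound.

For the second, put $\widetilde V_k=M_k^TS_{k+1}^{-1}M_k$, $\gamma_k=(1-f_k)\pi_k$ and $u_k=f_k(1+V_k^{m-1})$. Expanding $\|S_{k+1}^{-1/2}(M_k+\Phi_k\veps_{k+1})\|^{2m}$ to second order gives
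\begin{equation}\label{EXP}
V_{k+1}^m\le\widetilde V_k^m+2m\widetilde V_k^{m-1}\gamma_k\veps_{k+1}+Cu_k(1+\veps_{k+1}^{2m}).
\end{equation}
Let $T_n=1+\max_{k\le n}V_k^m+B_n(m)+\sum_{k<n}u_k$. Since $\gamma_k^2\le V_k-\widetilde V_k$, we have $\widetilde V_k^{m-1}\gamma_k^2\le V_k^m-\widetilde V_k^m$. Thus
$$\sum_{k<n}\widetilde V_k^{2m-2}\gamma_k^2\le T_n^{2-1/m},\qquad \sum_{k<n}u_k^s\le2T_n^{s-(s-1)/m}.$$
Sum \eqref{EXP} and center $\veps_{k+1}^{2m}$ conditionally. By \eqref{CHOW}, the two resulting martingales are $O(T_n^{1-\epsilon})$ for some $\epsilon>0$. As $T_n$ is nondecreasing, we get $T_n\le C(1+\sum_{k<n}u_k+T_n^{1-\epsilon})$. It follows that
$$B_n(m)\le T_n=O\bigl(1+F_n+A_n(m-1)\bigr),$$
where $A_n(0)=F_n$. The first bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $t_n=\log(n+1)$ and $h_n=h(t_n)$. Apply Lemma \ref{L5} with
$$s_n=n+1,\qquad w_n=\exp\Bigl(\int_0^{t_n}\frac{dt}{h(t)}\Bigr)\le\sqrt{s_n}.$$
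Then $g_n=1/(n+2)$ and $e_n\sim w_n/(nh_n)$. Hence $v_n\to0$ and $|b_{n+1}-b_n|=O(n^{-5/4})$, so $(b_n)$ and the design are bounded. By \eqref{LDL}, $\lambda_1(n)\asymp s_n$, $\lambda_2(n)\asymp w_n$ and $d_n=s_nw_n$. In particular $f_n\asymp1/n$.

Concavity gives $h(t/2)\ge h(t)/2$ and $h(t)=O(t)$. So there is $c>0$ such that, for large $n$, we have $w_k\ge w_n/2$ whenever $t_n-ch_n\le t_k\le t_n$. Conversely, if $k\le l\le n$ and $w_l\le2w_k$, then $t_l-t_k\le h_n\log2$. Also, $w$ at most doubles when $s$ does. Thus $\Delta_n\asymp h_n$. Summing over the above range of $k$ in Lemma \ref{L5} gives $\dE[N_n]\ge c'\sqrt{w_nh_n}$. By \eqref{P1} and Chebyshev's inequality, for some $c''>0$,
\begin{equation}\label{VB}
\dP(V_n<c''h_n)=O(1/h_n)\to0.
\end{equation}

Again by \eqref{P1},
$$\sqrt{s_n}\,|\pi_n|=\bigl|\,|Z_n|-c_nN_n/\sqrt{w_n}\,\bigr|,$$
where $c_n=|v_n|\sqrt{s_n/w_n}$ is deterministic and tends to zero. The variance of $c_nN_n/\sqrt{w_n}$ therefore tends to zero. The densities of $|Z_n|$, $n\ge1$, are uniformly bounded. So, for every $\epsilon>0$,
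\begin{equation}\label{PB}
\limsup_{n\to\infty}\dP(s_n\pi_n^2<\epsilon^2)\le C\epsilon.
\end{equation}

Call $k$ good if $V_k\ge c''h_k$ and $s_k\pi_k^2\ge\epsilon^2$. By \eqref{VB}, \eqref{PB} and Markov's inequality, the good indices carry at least half of $\sum_{\sqrt n\le k<n}1/k$ with probability at least $1-2C\epsilon-o(1)$. This event therefore occurs infinitely often with probability at least $1-2C\epsilon$. In this range $h_k\ge h_n/2$, and the $k$-th term of $B_n(m)$ is at least $V_k^{m-1}(1-f_k)\pi_k^2$. On the event in question we thus have, for some constant $c_*>0$,
$$A_n(m)\ge c_*h_n^m\log n,\qquad B_n(m)\ge c_*\epsilon^2h_n^{m-1}\log n.$$
Letting $\epsilon\to0$ proves the theorem.

For Remark \ref{R1}, take for $h$ a large constant. Then $\lambda_2(n)\asymp n^{1/h}$ and $\sum_{k<n}\sqrt{g_ke_k}\sim2\sqrt{hw_n}$. Hence $\limsup\dP(V_n<h/5)\le C/h$ with $C$ absolute. The same averaging argument gives $\limsup A_n(1)/\log d_n\ge h/10$ with positive probability, whereas the Gaussian moment is $2$.
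\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We work on $\Omega_r$, where the quantity $\omega$ of Lemma \ref{L2} is finite. Let
$$W_j(n)=\|M_n\|_{R_j(S_n)},\qquad W_j^*(N)=\max_{n\le N}W_j(n),\qquad \psi_N=\Delta_N^++\log\log d_N,$$
with $N$ large. Then $W_0=0$ and $V_n\le2W_d(n)^2$. We show by induction on $j$ that $W_j^*(N)=O(\sqrt{\psi_N})$.

Fix $j\ge1$. For $u\ge0$, put
$$\tau_u=\inf\{k\ge0:\lambda_j(k+1)>2^u\},\qquad \mu_u=2^{u+3}.$$
The $\tau_u$ are stopping times because $S_{k+1}$ is $\cF_k$-measurable. Let $n\le N$, and suppose first that $\lambda_j(n)>8$. Choose $u$ with $\mu_u<\lambda_j(n)\le2\mu_u$, and write $k=\tau_u<n$ and $\mu=\mu_u$. Since $\mu\ge8\lambda_j(k)$, inequality \eqref{RES} gives
$$R_j(S_n)\le(S_n+\mu I)^{-1}\le(S_k+\mu I)^{-1}\le2R_{j-1}(S_k)+\tfrac14R_j(S_k).$$
Consequently,
\begin{equation}\label{REC}
W_j(n)\le\|M_n-M_k\|_{(S_n+\mu I)^{-1}}+\sqrt2\,W_{j-1}(k)+\tfrac12W_j(k).
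\end{equation}
To bound the first term, consider
$$\log\frac{\det(S_n+\mu I)}{\det(S_k+\mu I)}=\sum_{i=1}^d\log\frac{\lambda_i(n)+\mu}{\lambda_i(k)+\mu}.$$
A term with $i\ge j$ is at most $\log3$, because $\lambda_i(n)\le2\mu$. A term with $i<j$ is at most $\log(\lambda_i(n)/\lambda_i(k))$. As $\lambda_j(n)\le16\lambda_j(k+1)$, Lemma \ref{L2}(ii) bounds this by $5(\Delta_N^++\omega)$. Since $2^u\le d_N$, Lemma \ref{L4} shows that the first term of \eqref{REC} is $O(\sqrt{\psi_N})$, uniformly in $n\le N$.

If $\lambda_j(n)\le8$, Lemma \ref{L2}(ii) gives $\log d_n=O(\Delta_N^+)$. Lemma \ref{L4} with $\tau_0=0$ and $\mu_0=0$ then gives $W_j(n)^2\le V_n=O(\Delta_N^+)$. Combining the two cases,
$$W_j^*(N)\le C\sqrt{\psi_N}+\sqrt2\,W_{j-1}^*(N)+\tfrac12W_j^*(N).$$
This completes the induction and proves \eqref{RATE}. Then \eqref{LOG} follows from \eqref{SUM}.

Assume now that $\Delta_n=o(\log\log d_n)$. Lemma \ref{L2}(i) with $k=0$ gives
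$$\log_2\lambda_d(n)\ge F_n/(d^2\Delta_n)-d-3.$$
Hence $\lambda_d(n)\to\infty$ and $\log\log\lambda_d(n)\sim\log\log d_n$. By \eqref{RATE}, the quantity $\ell=\limsup(V_n/\log\log d_n)^{1/2}$ is finite. This time let $\tau_u=\inf\{n:F_n\ge u\}$ and $\mu_u=0$. Fix $\nu$ and, for large $n$, take $u=\lfloor F_n-\nu d^2\Delta_n\rfloor-1$. Then $u\to\infty$ and
$$\nu d^2\Delta_n\le F_n-F_{\tau_u}\le\nu d^2\Delta_n+2.$$
In particular $\log(d_n/d_{\tau_u})=o(\log\log d_n)$. By Lemma \ref{L2}(i),
$$\sqrt{V_n}\le2^{-(\nu-d-2)/2}\sqrt{V_{\tau_u}}+\|M_n-M_{\tau_u}\|_{S_n^{-1}}.$$
Lemma \ref{L4} gives $\ell\le2^{-(\nu-d-2)/2}\ell+\sigma\sqrt{2+\epsilon}$. Letting $\nu\to\infty$ and $\epsilon\to0$, we get $\ell^2\le2\sigma^2$.

The reverse inequality comes from the scalar law. Let $\phi_k$ be the first coordinate of $\Phi_k$ and let $s_n=1+\sum_{k<n}\phi_k^2$. Skorokhod's embedding \cite{HH} writes the first coordinate of $M_n-M_0$ as a Brownian motion at times $T_n$. The increments $T_{k+1}-T_k$ have conditional mean $\sigma^2\phi_k^2$ and conditional moment of order $r$ at most $C|\phi_k|^{2r}$. As $\phi_k^2/s_{k+1}\le f_k$, Chow's theorem and Kronecker's lemma give $T_n\sim\sigma^2s_n$, whence $T_{n+1}\sim T_n$. The Brownian law of the iterated logarithm holds along such times. So the first coordinate $M_n^{(1)}$ satisfies
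$$\limsup_{n\to\infty}\frac{(M_n^{(1)})^2}{2s_n\log\log s_n}=\sigma^2.$$
Since $V_n\ge(M_n^{(1)})^2/s_n$ and $s_n\ge\lambda_d(n)$, we obtain \eqref{LIL}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Put $\psi_n=\Delta_n^+(\Lambda)+\log\log\Lambda_1(n)$. Sufficiency follows from \eqref{RATE} with $r=2$ and the observation after Lemma \ref{L2}.

For necessity, choose times $n_u\to\infty$ along which $\psi_n/\rho_n$ tends to its upper limit. We construct a design with profile $\Lambda$ such that, after passing to a subsequence, a.s.\ for large $u$,
\begin{equation}\label{GOAL}
\max_{k\le n_u}V_k\ge c\,\psi_{n_u}
\end{equation}
with $c>0$. Since $\psi_n\to\infty$ and $\rho_n$ is nondecreasing, this gives $\limsup V_n/\rho_n\ge c\limsup\psi_n/\rho_n$, which proves both equivalences. The last assertion of the theorem then follows from \eqref{SUM}.

For each $i$, let $s_i(n)=\Lambda_i(k)$, where $k$ is the largest integer in $[0,n]$ congruent to $i$ modulo $d$, and let $s_i(n)=1$ if there is none. Then $s_i(n)\sim\Lambda_i(n)$, and at most one of these sequences moves at each step. The \emph{diagonal design}, whose $i$-th coordinate is $\sqrt{s_i(n+1)-s_i(n)}$, has profile $\Lambda$. Along a subsequence, one of the following two cases holds.

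\emph{Case 1: $\Delta_{n_u}^+(\Lambda)\le\log\log\Lambda_1(n_u)$.} Use the diagonal design. Let $t_l$ be the first time at which $s_1\ge4^l$. The variables
$$G_l=(M_{t_{l+1}}^{(1)}-M_{t_l}^{(1)})/\sqrt{s_1(t_{l+1})}$$
are independent centered Gaussian variables whose variances tend to $3/4$. Hence a.s.\ $\max_{l<L}G_l^2\ge\log L$ for large $L$. Since $|G_l|\le\sqrt{V_{t_l}}+\sqrt{V_{t_{l+1}}}$, we get $\max_{k\le n}V_k\ge\frac15\log\log\Lambda_1(n)$ for large $n$, and \eqref{GOAL} follows.

\emph{Case 2: $\Delta_{n_u}^+(\Lambda)>\log\log\Lambda_1(n_u)$.} Along a subsequence, there are a fixed pair $i<j$ and times $k_u<l_u\le n_u$ with
$$\Lambda_j(l_u)\le2\Lambda_j(k_u),\qquad L_u:=\log\frac{\Lambda_i(l_u)}{\Lambda_i(k_u)}=\Delta_{n_u}^+(\Lambda)-1\to\infty.$$
As $\Lambda_j$ diverges, $k_u\to\infty$. Thinning again, we may assume that $k_{u+1}\ge l_u$, $\Lambda_j(k_{u+1})\ge2\Lambda_j(k_u)$ and $L_u\ge u^4$ for $u\ge1$. In the coordinates $(i,j)$, replace the diagonal design by that of Lemma \ref{L5}, with $s_n=s_i(n)$ and
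$$w_n=s_j(n)+\sum_u\frac{\Lambda_j(k_u)}{L_u}\sum_{k_u\le k<l_u\wedge n}g_k.$$
This planar design vanishes whenever another coordinate moves, so $S_n$ remains block diagonal.

We check the profile. Since $\sum_{k_u\le k<l_u}g_k\sim L_u$ and $\Lambda_j(k_u)$ grows at least geometrically, $w_n\asymp\Lambda_j(n)$. The added increments of $\log w_n$ are $O(g_n)$, so $\sum f_n^2<\infty$. The sequences $s_i$ and $s_j$ never move together, so $b_n$ changes only during the intervals $[k_u,l_u)$. Its variation over the $u$-th interval is at most
$$\Bigl(\frac{\Lambda_j(k_u)}{L_u}\Bigr)^{1/2}\sum_{k\ge k_u}\frac{g_k}{\sqrt{s_k}}\le2\Bigl(\frac{\Lambda_j(k_u)}{L_u\,s_i(k_u)}\Bigr)^{1/2}=O(u^{-2}).$$
This is where we use $i<j$. Thus $(b_n)$ is bounded, and \eqref{LDL} shows that the design has profile $\Lambda$.

Finally, Lemma \ref{L5} gives $\dE[N_{l_u}]\ge c\sqrt{w_{l_u}L_u}$ for large $u$. By \eqref{P1} and Chebyshev's inequality, $\dP(V_{l_u}<c^2L_u/4)=O(1/L_u)$. The Borel--Cantelli lemma yields \eqref{GOAL}.
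\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Let $z_n$ be a unit eigenvector of $S_n$ for $\lambda_d(n)$. For $n\le l\le2n$,
$$\lambda_{d-1}(n)\bigl(1-(z_l^Tz_n)^2\bigr)\le z_l^TS_nz_l\le\lambda_d(l).$$
The angle between the two directions is therefore $O(n^{-\epsilon})$ for some $\epsilon>0$, and $z_n$ converges up to sign. By considering finitely many events, we may suppose that the last coordinate of the limit is nonzero. In the notation of \eqref{LDL}, $w_n=1/(S_n^{-1})_{dd}\sim c(\log n)^\beta$ with $c>0$.

By interlacing, $\lambda_i'(n)\le\lambda_i(n)$ for $i<d$. On the other hand, $d_n'=d_n/w_n\asymp\prod_{i<d}\lambda_i(n)$. Hence $\lambda_i'(n)\asymp n^{\alpha_i}$. Since $f_n'\le f_n$, Theorem \ref{T3} applies to $(\Phi_n')$ and gives
$$V_n'=O(\log\log n),\qquad P_n'\sim\sigma^2\log d_n\sim\sigma^2(\alpha_1+\dots+\alpha_{d-1})\log n.$$
By \eqref{P2}, \eqref{P3} and \eqref{CHOW},
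$$|N_n|\le\sum_{k<n}\sqrt{w_{k+1}-w_k}\,|\pi_k'|+o\bigl(\sqrt{w_n\log n}\bigr).$$
Cut the sum at the times $n^{u/L}$, $0<u<L$, and apply the Cauchy--Schwarz inequality on each piece. This gives
$$\limsup_{n\to\infty}\frac{|N_n|}{\sqrt{w_nP_n'}}\le\sum_{u=1}^L\Bigl(\frac{u^\beta-(u-1)^\beta}{L^{\beta+1}}\Bigr)^{1/2}.$$
As $L\to\infty$, the right side tends to $\int_0^1\sqrt{\beta x^{\beta-1}}\,dx=2\sqrt\beta/(1+\beta)$. The two bounds follow from \eqref{P1} and \eqref{SUM}.

For equality, take $d=2$, $\Phi_n'=1$ and $v_n=-(\log(n+2))^{(\beta-1)/2}\pi_n'$. Theorem \ref{T3} in dimension one gives $\pi_n'=O(n^{-1/2}\log n)$ and $P_n'\sim\sigma^2\log n$. By \eqref{P2}, \eqref{P3}, \eqref{CHOW} and Abel summation,
$$w_n\sim\frac{\sigma^2}{\beta}(\log n)^\beta,\qquad N_n\sim\frac{2\sigma^2}{1+\beta}(\log n)^{(1+\beta)/2}.$$
Moreover, $b_n$ converges to some $b$, so $\lambda_1(n)\sim(1+b^2)n$ and $\lambda_2(n)\sim w_n/(1+b^2)$. Since $f_n\le1/(n+1)+v_n^2$, the series $\sum f_n^r$ converges. The design thus satisfies the hypotheses, and \eqref{P1} and \eqref{SUM} give the two limits.
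\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
On the event considered, $\Delta_n$ is bounded and $\log d_n\sim(\alpha_1+\dots+\alpha_d)\log n$. All assertions except \eqref{GN} follow from Theorems \ref{T1} and \ref{T3}. The ratio $d_{n+1}/d_n$ is bounded, so $\log(d_l/d_k)\le C(F_l-F_k)$ for $k\le l$. In \eqref{BLOCK}, $D$ is bounded and $L=O(\log n)$, and the sum of $1/k$ over each block is therefore bounded. Hence $\sum_{k=1}^nV_k^m/k=O(\log n)$. Since $\|\widehat\theta_k-\theta\|^2\le V_k/\lambda_d(k)$, this proves \eqref{GN}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari, Improved algorithms for linear stochastic bandits, \emph{Adv. Neural Inf. Process. Syst.} 24 (2011).
\bibitem{AW} K. J. \AA str\"om and B. Wittenmark, On self tuning regulators, \emph{Automatica} 9 (1973), 185--199.
\bibitem{B} B. Bercu, On the convergence of moments in the almost sure central limit theorem for martingales with statistical applications, \emph{Stochastic Process. Appl.} 111 (2004), 157--173.
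\bibitem{BCF} B. Bercu, P. C\'enac and G. Fayolle, On the almost sure central limit theorem for vector martingales: convergence of moments and statistical applications, \emph{J. Appl. Probab.} 46 (2009), 151--169. Numbering as in arXiv:0812.3528.
\bibitem{BV} B. Bercu and V. V\'azquez, On the almost sure central limit theorem for ARX processes in adaptive tracking, arXiv:1811.08960 (2018).
\bibitem{CM} F. Chaabane and F. Maaouia, Th\'eor\`emes limites avec poids pour les martingales vectorielles, \emph{ESAIM Probab. Stat.} 4 (2000), 137--189.
\bibitem{PKL} V. H. de la Pe\~na, M. J. Klass and T. L. Lai, Theory and applications of multivariate self-normalized processes, \emph{Stochastic Process. Appl.} 119 (2009), 4210--4227.
\bibitem{Del} B. Delyon, Exponential inequalities for sums of weakly dependent variables, \emph{Electron. J. Probab.} 14 (2009), 752--779.
\bibitem{Guo} L. Guo, Convergence and logarithm laws of self-tuning regulators, \emph{Automatica} 31 (1995), 435--450.
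\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.
\bibitem{KDLMW} K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright, Near-optimal inference in adaptive linear regression, arXiv:2107.02266.
\bibitem{LR} T. L. Lai and H. Robbins, Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes, \emph{Z. Wahrsch. Verw. Gebiete} 56 (1981), 329--360.
\bibitem{LW} T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, \emph{Ann. Statist.} 10 (1982), 154--166.
\bibitem{Lat} T. Lattimore, A lower bound for linear and kernel regression with adaptive covariates, \emph{Proc. Conference on Learning Theory} (2023).
\bibitem{Liu} Z. Liu, Control and identification in least-squares self-tuning regulation with unknown input gain, arXiv:2609.11831 (2026).
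\bibitem{Wei} C. Z. Wei, Adaptive prediction by least squares predictors in stochastic regression models with applications to time series, \emph{Ann. Statist.} 15 (1987), 1667--1682.
\bibitem{WWR} J. Whitehouse, Z. S. Wu and A. Ramdas, Time-uniform self-normalized concentration for vector-valued processes, arXiv:2310.09100.
\end{thebibliography}

\end{document}
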